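# Optimal reduced rank regression with incomplete response when only the individuals are independent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced rank regression predicts $p$ responses from $m$ predictors through a matrix of rank $r$. When $n$ entries of the response matrix are observed independently, the rate $r(m+p)/n$ is attainable up to a logarithm, whatever their distribution. In practice, the responses of one individual are correlated and tend to be missing together. We determine the minimax rate when this dependence is unrestricted. For every known law of the missingness pattern, it is $(m\kappa_r+r\kappa_p)/n$ up to logarithms, where the $\kappa_d$ are design effects attached to the law. Our estimator needs only two moments of the noise, and knows neither the rank nor the noise covariance. Two laws with the same pairwise inclusion probabilities can have rates that differ by a factor of order $\sqrt p$. When the mechanism is unknown and each individual reveals at most $K$ responses, a quasi-posterior with two temperatures attains $r(Km+p)/n$, which is optimal up to logarithms for $rK\le p$.

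## 1 Introduction

Reduced rank regression (RRR) relates $p$ responses to $m$ predictors through a coefficient matrix of small rank $r$ [2, 11]. The constraint brings the number of parameters down from $mp$ to about $r(m+p)$. When the noise has independent entries, the prediction error decreases accordingly [4].

Response matrices are rarely complete. Penalized estimators for this situation are studied in [13, 17]; see [9, 16] for recent work on related completion models. Mai and Alquier [18] proposed a quasi-posterior whose error from $n$ observed entries is $r(m+p)/n$, up to a logarithm. They put no restriction on the distribution of the observed positions, but they treat the $n$ entries as independent draws. In the biomedical studies that motivate their model, the independent units are the $\ell$ individuals. Measurements on one individual are correlated. They also go missing together, because an assay fails, a patient drops out, or a questionnaire is split on purpose [20].

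In this paper, we ask what the optimal rate becomes when only the individuals are independent, and how it depends on which responses are observed together. We answer, up to logarithms, for every known law of the pattern and every sample size (Theorems 1 and 2). Dependence affects the two halves of $rm+rp$ differently. The term $rp$ never increases. The term $rm$ becomes $m\kappa_r$, where $\kappa_r$ ranges between $r$ and $p$. It is small for scattered patterns, and large for blocks, windows and dropouts. We also treat unknown mechanisms that vary between individuals (Theorem 3). If no individual reveals more than $K$ responses, a modification of the estimator of [18] has rate $r(Km+p)/n$.

In fixed dimension, correlated responses are classically handled by estimating equations [15]. In matrix completion, [1] allows weakly dependent noise, [3] allows staggered patterns with independent noise, and [10] studies dependent patterns without noise. None of these gives the rate in our setting. Under unrestricted dependence, existing tools offer two bounds. Splitting the entries into $K$ independent classes, as in [21], leads to $rK(m+p)/n$. Fitting each response separately leads to $mp/n$. For $r=1$, $K=m$ and $p=m^2$, both are of order $m^3/n$, whereas we obtain $m^2/n$.

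The main difficulty is that the noise covariance has about $p^2/2$ entries, possibly far more than $n$, so it cannot be plugged into generalized least squares. For a given subspace of responses, we show that some weights work for all covariances. The relevant subspace is unknown, so we alternate between choosing the weights and halving the subspace. The weights are minimax linear estimators in the tradition of [8], and are closest to those of Chen, Valiant and Valiant [6] for a scalar mean. Recursion on the leading half of a spectrum was used for robust mean estimation by Lai, Rao and Vempala [14]. The quasi-Bayesian part relies on PAC-Bayes bounds [5] and on the prior of [7, 26]. Its two-level structure comes from meta-learning [19, 23], where the tasks have independent samples; here they share the same individuals.

Section 2 introduces the model, and Section 3 states the results. Section 4 describes the halving estimator, and Section 5 evaluates the rate for common patterns. The proofs are in Appendix A.

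## 2 Reduced rank regression with independent individuals

### 2.1 Notations

We write $[p]=\{1,\dots,p\}$. The norms $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_\infty$ are the Frobenius, operator and entrywise maximum norms, and $\preceq$ is the semidefinite order. The $j$-th column of $N$ is $N_j$. The orthogonal projector on a subspace $V$ is $P_V$. The map $\Pi_C$ clips entries to $[-C,C]$, and $\mathcal K$ is the Kullback–Leibler divergence. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

### 2.2 Model

The design $X\in\mathbb R^{\ell\times m}$ is fixed and has rank $m$; redundant columns can always be removed. The full response matrix is
$$Z=F+\mathcal E,\qquad F=XM^*,\qquad M^*\in\mathbb R^{m\times p}.$$
The rows of $X,Z,F,\mathcal E$, written as columns, are $x_i,z_i,f_i,\varepsilon_i$. Individual $i$ has a random pattern $\Omega_i\subset[p]$. We observe $\Omega_i$ and the entries $Z_{ij}$ for $j\in\Omega_i$, so no entry is observed twice. Throughout, **the pairs $(\Omega_i,\varepsilon_i)$ are independent across $i$**. The coordinates of $\varepsilon_i$ may be arbitrarily dependent, and so may the events $\{j\in\Omega_i\}$.

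Put $\pi_{ij}=\mathbb P(j\in\Omega_i)$, and let $n=\sum_{i,j}\pi_{ij}$ be the expected number of observed entries. We use the loss of [18],
$$\|A\|_{F,\Pi}^2=\frac1n\sum_{i,j}\pi_{ij}A_{ij}^2 .$$

**Assumption 1.** $\|F\|_\infty\le C$.

**Assumption 2 (known law).** Each $\Omega_i$ has the same known law $\nu$ and is independent of $\varepsilon_i$. Moreover, $\mathbb E\mathcal E_{ij}=0$ and $\mathbb E\mathcal E_{ij}^2\le\sigma^2$.

**Assumption 3 (unknown mechanism).** Almost surely $|\Omega_i|\le K$. Whenever $\pi_{ij}>0$ and $|\theta|\le1/\xi$,
$$\mathbb E\big[e^{\theta\mathcal E_{ij}}\mid j\in\Omega_i\big]\le e^{\theta^2\sigma^2/2}.$$

Assumptions 2 and 3 are alternatives. The first covers planned missingness and heavy tails. The second allows each individual its own unknown pattern law, with sub-exponential noise.

### 2.3 The design effects of a pattern law

Let $\Omega\sim\nu$ and $\pi_j=\mathbb P(j\in\Omega)$. We remove the responses with $\pi_j=0$. Put $D={\rm diag}(\pi_j)$ and $k=\sum_j\pi_j$, so that $n=k\ell$ under Assumption 2.

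Let $\mathcal S$ be the set of positive semidefinite $p\times p$ matrices with diagonal entries at most $1$. For a positive definite $\Sigma$ and $\omega\subset[p]$, let $\Sigma^{[\omega]}$ be the inverse of the $\omega\times\omega$ submatrix of $\Sigma$, padded with zeros to size $p\times p$. Then
$$J(\Sigma)=\mathbb E\,\Sigma^{[\Omega]}$$
is the Fisher information that one individual carries about its mean under $\mathcal N(0,\Sigma)$ noise.

**Definition 1.** A matrix $N\in\mathbb R^{d\times p}$ is *admissible* if $NJ(\Sigma)N^\top\preceq\mathbf I_d$ for some positive definite $\Sigma\in\mathcal S$. For $d\in[p]$ and $t\in(0,\infty]$, put
$$\kappa_d(t)=\sup\Big\{\sum_j\pi_j\|N_j\|^2:\ N\in\mathbb R^{d\times p}\text{ admissible},\ \max_j\|N_j\|^2\le t\Big\}.$$

We write $\kappa_d=\kappa_d(\infty)$. By Ky Fan's principle,
$$\kappa_d=\sup_\Sigma\ \big\{\text{sum of the $d$ largest eigenvalues of }D^{1/2}J(\Sigma)^{-1}D^{1/2}\big\}.\tag{1}$$
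These eigenvalues all equal $1$ when $\Sigma=\mathbf I_p$. They measure the inflation of variance caused by dependence, like the design effects of survey sampling [12, 22]. The parameter $t$ accounts for Assumption 1 in small samples.

For $T\subset[p]$, put $\pi(T)=\sum_{j\in T}\pi_j$ and $h(T)=\mathbb P(\Omega\cap T\neq\emptyset)$.

**Proposition 1.**

1. $\kappa_d(t)$ is nondecreasing in $d$ and $t$, and $\kappa_d(t)/t$ is nonincreasing in $t$. If $t\ge1/\min_j\pi_j$, then $\kappa_d(t)=\kappa_d$.
2. For disjoint nonempty sets $T_1,\dots,T_d$, we have $\kappa_d(t)\ge\sum_a\pi(T_a)\min\{t,1/h(T_a)\}$.
3. $\kappa_p(t)=\sum_j\min(1,t\pi_j)$, $\ \kappa_1=\max_{T\ne\emptyset}\pi(T)/h(T)$, and $\kappa_d\le d\kappa_1$.
4. For $r\le d$, we have $\frac rd\,\kappa_d(td/r)\le3\kappa_r(t)$.

In particular, $\kappa_1$ is the largest possible mean number of observed responses in a set $T$, given that at least one is observed. Our rates are expressed through
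$$\mathcal D_r(x)=m\,\kappa_r(x/m)+r\,\kappa_p(x/r)\ \le\ m\kappa_r+rp .$$

### 2.4 A quasi-posterior with two temperatures

Let $\gamma_0$ be the inverse Wishart law with $m+2$ degrees of freedom and scale $\tau^2\mathbf I_m$. Given $\Lambda\sim\gamma_0$, let the columns of $M$ be independent with law $\gamma_\Lambda=\mathcal N(0,\Lambda)$. The density of $M$ is then proportional to $\det(\tau^2\mathbf I_m+MM^\top)^{-(m+p+2)/2}$. This is the spectral Student prior used in [18].

For $u\in\mathbb R^m$, let $R_j(u)=\sum_{i:j\in\Omega_i}(Z_{ij}-\Pi_C(x_i^\top u))^2$. Fix $\eta>0$. The quasi-posterior $\hat\rho$ first draws $\Lambda$ from
$$\hat\rho_0(d\Lambda)\propto\prod_{j=1}^p\Big(\int e^{-\eta R_j}\,d\gamma_\Lambda\Big)^{1/K}\gamma_0(d\Lambda).$$
It then draws the columns $M_j$ independently from $\hat\rho_j(du\mid\Lambda)\propto e^{-\eta R_j(u)}\gamma_\Lambda(du)$. We set $\hat F=\int\Pi_C(XM)\,d\hat\rho$.

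For $K=1$, this is the estimator of [18], up to the values of the tuning parameters. The exponent $1/K$ is applied only to $\Lambda$, because an individual contributes up to $K$ times to $\Lambda$ but at most once to each column.

## 3 Theoretical analysis

### 3.1 The minimax rate for every pattern law

The estimator $\tilde F$ of Section 4 uses only $X$, $\nu$ and the data.

**Theorem 1.** *Under Assumptions 1 and 2, for every $1\le r\le\min(m,p)$,*
$$\mathbb E\|\tilde F-F\|_{F,\Pi}^2\ \lesssim\ \inf_{{\rm rank}(\bar M)\le r}\|X\bar M-F\|_{F,\Pi}^2+(\sigma^2+C^2)\log^2(3mp)\,\frac{\mathcal D_r(\ell)}n .$$

Let the columns of $Q\in\mathbb R^{\ell\times m}$ be an orthonormal basis of the range of $X$, and let $q_i^\top$ be its rows. The coherence of the design is $\mu=(\ell/m)\max_i\|q_i\|^2\ge1$. Put $L=\log(3\ell p)$.

**Theorem 2.** *For every $X$, every $\nu$, every $1\le r\le\min(m,p)$ and every estimator $\check F$,*
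$$\sup\ \mathbb E\|\check F-F\|_{F,\Pi}^2\ \ge\ \frac{\min(\sigma,C)^2}{200}\cdot\frac{\mathcal D_r\big(\ell/(\mu L^2)\big)}{n}.$$
*The supremum is over ${\rm rank}(M^*)\le r$ and over noise $\varepsilon_i\sim\mathcal N(0,\sigma^2\Sigma)$ with $\Sigma\in\mathcal S$, under Assumptions 1 and 2. The bound holds even if $\Sigma$ is given to the estimator.*

Part 1 of Proposition 1 gives the following consequence.

**Corollary 1.** *Suppose that $\sigma\asymp C$ and $\mu\lesssim1$. For every $\nu$, the minimax risk $\mathcal M$ over ${\rm rank}(M^*)\le r$, under Assumptions 1 and 2, satisfies*
$$L^{-2}\,\frac{\sigma^2\mathcal D_r(\ell)}n\ \lesssim\ \mathcal M\ \lesssim\ L^2\,\frac{\sigma^2\mathcal D_r(\ell)}n .$$
*If moreover $\ell\min_j\pi_j\ge\mu mL^2$, then*
$$\frac{\sigma^2(m\kappa_r+rp)}n\ \lesssim\ \mathcal M\ \lesssim\ \log^2(3mp)\,\frac{\sigma^2(m\kappa_r+rp)}n .$$

**Remark 1.** Theorem 1 has no condition on the design, and designs with $\mu\le2$ exist for all $\ell\ge m$. So $\sigma^2\mathcal D_r(\ell)/n$ is also the worst-case rate over designs. The lower bound uses two linear submodels, in which $\Sigma$ and one of the two singular spaces are known. Up to logarithms, ignorance of $\Sigma$, of both spaces and of the rank costs nothing more.

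### 3.2 Unknown mechanisms

**Theorem 3.** *Let Assumptions 1 and 3 hold. Fix $\delta>0$ and take*
$$\eta=\min\Big\{\frac{\delta}{2(1+\delta)(\sigma^2+C^2)},\frac1{4C\xi}\Big\},\qquad\tau^2=\frac1{\eta\|X\|_F^2}.$$
*Then, for every $1\le r\le\min(m,p)$ and every $\bar M$ of rank at most $r$,*
$$\mathbb E\int\|\Pi_C(XM)-F\|_{F,\Pi}^2\,d\hat\rho\le(1+\delta)\Big\{\|X\bar M-F\|_{F,\Pi}^2+\frac{r(4Km+p)}{\eta n}\log\big(3+\eta\|X\|_F^2\|\bar M\|_F^2\big)\Big\}.$$

By Jensen's inequality, the same bound holds for $\mathbb E\|\hat F-F\|^2_{F,\Pi}$. By Markov's inequality, $\hat\rho$ contracts at this rate.

**Remark 2.** For $rK\le p$, Theorem 2 and the windows of Section 5 show that $r(Km+p)/n$ cannot be improved beyond logarithms, as long as it is below $1$. For $rK>p$, the worst-case rate is $mp/n$, which is reached by applying Theorem 3 to each response separately.

## 4 The halving estimator

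### 4.1 Estimation on a subspace

Put $S=\lceil\log_2p\rceil+2$. We set aside the individuals of high leverage,
$$\mathcal H=\big\{i:\ \|q_i\|^2>1/(8S\log(2mS))\big\}.$$
We split the others into groups $\mathcal G_1,\dots,\mathcal G_S$, possibly empty, such that
$$A_s:=\sum_{i\in\mathcal G_s}q_iq_i^\top+\frac1S\sum_{i\in\mathcal H}q_iq_i^\top\succeq\frac1{2S}\mathbf I_m\quad\text{for all }s.\tag{2}$$
A uniformly random split satisfies (2) with probability at least $1/2$ (Lemma 2). We fix such a split, using $X$ only.

The target is $B=Q^\top FD^{1/2}$. Since $FD^{1/2}=QB$, every $B'\in\mathbb R^{m\times p}$ satisfies
$$n\,\|QB'D^{-1/2}-F\|_{F,\Pi}^2=\|B'-B\|_F^2.\tag{3}$$

Let $V$ be a subspace of $\mathbb R^p$, and let $0<t<\infty$. Consider families of $p\times p$ matrices $W_\omega$, indexed by the support of $\nu$. We require that the range of $W_\omega$ lie in $V$ and that its columns outside $\omega$ vanish. Thus $W_{\Omega_i}z_i$ is observable. With $W^\circ=\mathbb EW_\Omega-P_VD^{1/2}$, choose the family that minimizes
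$$\max_{\Sigma,\Sigma'\in\mathcal S}\ \Big\{\mathbb E\,{\rm Tr}(W_\Omega\Sigma W_\Omega^\top)+t\,{\rm Tr}(W^\circ\Sigma'W^{\circ\top})\Big\}.\tag{4}$$
This is a convex program, of size polynomial in $p$ and in the number of patterns. It balances the worst variance and the worst bias. Our estimate of $BP_V$ from group $s$ is
$$\hat B(s,V,t)=A_s^{-1}\sum_{i\in\mathcal G_s}q_i\,(W_{\Omega_i}z_i)^\top .$$

### 4.2 The algorithm

Ties are broken by a fixed measurable rule.

> **Algorithm 1.**
>
> 1. For each $r$ in the grid $\{\min(2^a,m,p):a=0,1,2,\dots\}$:
>    - Put $u=\max\{1,\lceil\log_2(p/r)\rceil\}$, $\ d_s=\min(p,2^{u-s+1}r)$, $\ t_s=(\ell/r)\min(1,d_s/m)$, and $V_1=\mathbb R^p$.
>    - For $s=1,\dots,u$, compute $\hat B_s=\hat B(s,V_s,t_s)$. If $s<u$, let $V_{s+1}\subset V_s$ be spanned by the $d_{s+1}$ leading right singular vectors of $\hat B_s$, viewed as a linear map on $V_s$.
>    - Set $\hat B^{(r)}=\hat B_u$.
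> 2. Let $\tilde B$ be the orthogonal projection of $\hat B(S,\mathbb R^p,\ell)$ on the linear span of the matrices $\hat B^{(r)}$.
> 3. Return $\tilde F=Q\tilde BD^{-1/2}$.

Note that $\dim V_s=d_s$ and $u<S$, and that the grid has at most $S$ points. At each step, the leading singular vectors may consist mostly of correlated noise. This does no harm: we only need the discarded half to contain little signal.

## 5 Examples

**Proposition 2.**

**(a) Scattered entries.** *If each response is observed independently with probability $k/p$, then $\kappa_r(t)\asymp\min(tk,k+r)$.*

**(b) Blocks and windows.** *Let $\Omega$ be uniform among $p/k$ disjoint blocks of size $k$, or among the $p$ windows of $k$ cyclically consecutive responses. Then $\kappa_r(t)\asymp\min(tk,rk,p)$.*

**(c) Dropout.** *Let $\Omega$ be an initial segment of $[p]$, with any law. For $a\ge0$, let $p_a$ be the number of responses with $2^{-a-1}<\pi_j\le2^{-a}$. Then $\kappa_r$ lies between $1/2$ and $4$ times the sum of the $r$ largest $p_a$.*

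**(d) Pairs do not determine the rate.** *Suppose that $k$ divides $p$ and $r\le p/k$. There are two laws with $\pi_j=k/p$ and the same probabilities $\mathbb P(j,j'\in\Omega)$, such that $\kappa_r\le2(k+r)$ for the first and $\kappa_r\ge rk/2$ for the second.*

In (a) and (b), the observed positions have the same uniform marginal distribution. Yet the rates $\mathcal D_r(\ell)/n$, when below $1$, are respectively of order
$$\frac m\ell+\frac{r(m+p)}n\qquad\text{and}\qquad\frac{\min(r,p/k)\,m}{\ell}+\frac{rp}n .$$
With scattered entries, dependence adds only $m/\ell$, the cost of one univariate regression. It is therefore free when $k\le r$. With blocks, this cost is paid up to $r$ times. In (c), if the $\pi_j$ occupy at most $r$ dyadic levels, then $\kappa_r\asymp p$ and the rank constraint does not improve the order $mp/n$. In (d), taking $m=p$, $r=k=\sqrt p$ and $\ell$ large gives two rates whose ratio is of order $\sqrt p$.

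## 6 Conclusion

When the individuals are the independent units, the cost of incomplete RRR is governed by the design effects $\kappa_d$ of the pattern law. Our bounds match up to logarithms when $\sigma\asymp C$. The exact logarithmic factors and the regime $\sigma\ll C$ remain open. For unknown mechanisms we obtain the worst-case rate, and we do not know whether the finer rate of Theorem 1 can be attained without knowing $\nu$.

## A Appendix: proofs

### A.1 Preliminary results

**Lemma 1** (Donsker–Varadhan; [5, Lemma 1.1.3]). *For a probability measure $\gamma$ and a bounded measurable $g$,*
$$\log\int e^g\,d\gamma=\sup_\rho\Big\{\int g\,d\rho-\mathcal K(\rho,\gamma)\Big\},$$
*and the supremum is attained at $\rho\propto e^g\gamma$.*

**Lemma 2** (matrix Chernoff; [25, Theorem 1.1]). *Let $Y$ be a sum of independent positive semidefinite $m\times m$ matrices of operator norm at most $b$, with $\mathbb EY=a\mathbf I_m$. Then $\mathbb P(\lambda_{\min}(Y)\le a/2)\le me^{-a/(8b)}$.*

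To obtain (2), cut the deterministic part of $A_s$ into small equal pieces, and take $a=1/S$ and $b=1/(8S\log(2mS))$. Each $A_s$ then fails with probability at most $1/(2S)$.

**Lemma 3.** *Let $P$ be uniform among $r\times d$ matrices with orthonormal rows, and let $v$ be a unit vector. Then $\beta=\frac dr\|Pv\|^2$ satisfies $\mathbb E\beta=1$, $\mathbb E\beta^2\le3$ and $\mathbb Ee^{\beta/4}\le\sqrt2$.*

*Proof.* Let $g\sim\mathcal N(0,\mathbf I_d)$ and $\theta=g/\|g\|$. The variable $\beta$ is an average of $r$ variables distributed as $d\theta_1^2=\mathbb E[g_1^2\mid\theta]$. Hence $\mathbb E\beta=1$, and $\mathbb E\phi(\beta)\le\mathbb E\phi(g_1^2)$ for every convex $\phi$. ∎

We will also use the identity
$$v^\top\Sigma^{[\omega]}v=\max\{2y^\top v-y^\top\Sigma y:\ y_j=0\text{ for }j\notin\omega\}.\tag{5}$$
It shows that $\Sigma^{[\omega]}$ increases with $\omega$. For $\Sigma\in\mathcal S$, it gives
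$$v^\top J(\Sigma)v\ge\mathbb E\max_{j\in\Omega}v_j^2,\tag{6}$$
where an empty maximum is $0$.

**Proof of Proposition 1.**

*Part 1.* Adding zero rows to $N$, or multiplying it by a scalar in $(0,1]$, preserves admissibility. This gives the monotonicity statements. By (6), $J(\Sigma)\succeq\pi_je_je_j^\top$, so every admissible $N$ satisfies
$$\pi_j\|N_j\|^2\le1.\tag{7}$$
The constraint $\|N_j\|^2\le t$ is therefore void for $t\ge1/\min_j\pi_j$.

*Part 2.* Take the block diagonal matrix $\Sigma=(1-\epsilon)\sum_a\mathbf 1_{T_a}\mathbf 1_{T_a}^\top+\epsilon\mathbf I_p$. Then $\mathbf 1_{T_a}^\top J(\Sigma)\mathbf 1_{T_b}=0$ for $a\ne b$. By (5), $\mathbf 1_{T_a}^\top J(\Sigma)\mathbf 1_{T_a}\le h(T_a)/(1-\epsilon)$. So the matrix with rows $[(1-\epsilon)\min\{t,1/h(T_a)\}]^{1/2}\mathbf 1_{T_a}^\top$ is admissible. Let $\epsilon\to0$.

*Part 3.* The formula for $\kappa_p(t)$ follows from (7) and from Part 2 applied to singletons. Put $c=\max_T\pi(T)/h(T)$ and $T_x=\{j:v_j^2>x\}$. By (6),
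$$\sum_j\pi_jv_j^2=\int_0^\infty\pi(T_x)\,dx\le c\int_0^\infty h(T_x)\,dx=c\,\mathbb E\max_{j\in\Omega}v_j^2\le c\,v^\top J(\Sigma)v .$$
Applying this to each row of $N$ gives $\kappa_d\le dc$. Part 2 gives $\kappa_1\ge c$.

*Part 4.* Let $G$ be diagonal with entries in $(0,1]$. Then $G\Sigma G\in\mathcal S$ and $J(G\Sigma G)=G^{-1}J(\Sigma)G^{-1}$. Hence shrinking individual columns preserves admissibility.

Now let $N\in\mathbb R^{d\times p}$ be admissible, with $y_j:=\frac rd\|N_j\|^2\le t$. Take $P$ as in Lemma 3. The matrix $PN$ is admissible, and its squared column norms are $\beta_jy_j$, with $\beta_j$ as in that lemma. Shrinking them to $\min(t,\beta_jy_j)$ shows that
$$\kappa_r(t)\ge\sum_j\pi_jy_j\min(1,\beta_j).$$
Take expectations. Since $\min(1,\beta)\ge\frac23\beta-\frac19\beta^2$, we have $\mathbb E\min(1,\beta_j)\ge1/3$. ∎

### A.2 Proof of Theorem 1

**Lemma 4.** *If $\dim V=d$, the minimum of (4) is attained and is at most $\kappa_d(t)$.*

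*Proof.* The function (4) is continuous in $W$. It is coercive, as one sees by taking $\Sigma=\mathbf I_p$, so the minimum is attained. The expression in braces is convex in $W$ and linear in $(\Sigma,\Sigma')$, which ranges over a compact convex set. By the minimax theorem [24], it suffices to bound its infimum over $W$ for each fixed pair. It is monotone in the pair. Replacing $\Sigma$ by $(\Sigma+\epsilon\mathbf I_p)/(1+\epsilon)$, doing the same for $\Sigma'$, and letting $\epsilon\to0$, we may assume that both are positive definite.

Put $J=J(\Sigma)$, $G=P_VD^{1/2}$ and $\Gamma=(J+(t\Sigma')^{-1})^{-1}$. Choose $W_\omega=G\Gamma\Sigma^{[\omega]}$. Then $W^\circ=-G\Gamma(t\Sigma')^{-1}$. Since $\Sigma^{[\omega]}\Sigma\Sigma^{[\omega]}=\Sigma^{[\omega]}$, the expression equals
$${\rm Tr}(G\Gamma J\Gamma G^\top)+{\rm Tr}\big(G\Gamma(t\Sigma')^{-1}\Gamma G^\top\big)={\rm Tr}(G\Gamma G^\top).$$

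Let the rows of $O\in\mathbb R^{d\times p}$ be an orthonormal basis of the range of $\Gamma^{1/2}G^\top$, and put $N=O\Gamma^{1/2}$. This matrix is admissible, because $J\preceq\Gamma^{-1}$. Also $\|N_j\|^2\le\Gamma_{jj}\le t$, because $\Gamma\preceq t\Sigma'$. Therefore
$${\rm Tr}(G\Gamma G^\top)=\|O\Gamma^{1/2}G^\top\|_F^2=\|ND^{1/2}P_V\|_F^2\le\sum_j\pi_j\|N_j\|^2\le\kappa_d(t).\qquad∎$$

Put $b^2=\sigma^2+C^2$, $H=\sum_{i\in\mathcal H}q_iq_i^\top B$ and $H_s=A_s^{-1}H/S$. We have $B^\top q_i=D^{1/2}f_i$ and $|\mathcal H|\le8mS\log(2mS)$. Proposition 1 with $T_1=[p]$ gives $k\le\kappa_1(1)\le\kappa_r(\ell/m)$. Hence, for every $r$ and every matrix $P$,
$$\|H\|_F^2\le C^2k|\mathcal H|\le8C^2S\log(2mS)\,\mathcal D_r(\ell),\qquad\|H_sP\|_F\le2\|HP\|_F.\tag{8}$$

**Lemma 5.** *Let $V$ be a fixed subspace of dimension $d$, and write $\hat B(s,V,t)=(B-H_s)P_V+\Delta$. Let $U\in\mathbb R^{m\times e}$ have orthonormal columns, and let $\Phi\in\mathbb R^{m\times p}$ satisfy $\|\Phi\|_F=1$, both being fixed. Then*
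$$\mathbb E\|U^\top\Delta\|_F^2\le2Sb^2(e+\ell/t)\,\kappa_d(t),\qquad\mathbb E\,[{\rm Tr}(\Phi^\top\Delta)]^2\le2Sb^2(1+\ell/t)\,\kappa_d(t).$$

*Proof.* As $\Omega_i$ and $z_i$ are independent, we can write
$$W_{\Omega_i}z_i=P_VB^\top q_i+W^\circ f_i+\zeta_i,$$
where the $\zeta_i$ are independent and centered. The matrices $\mathbb E[z_iz_i^\top]/b^2$ and $f_if_i^\top/b^2$ belong to $\mathcal S$. Lemma 4 thus gives
$$\mathbb E\|\zeta_i\|^2\le b^2\kappa_d(t),\qquad\|W^\circ f_i\|^2\le b^2\kappa_d(t)/t .$$

Put $l_i=A_s^{-1}q_i$. We have $\sum_{i\in\mathcal G_s}l_iq_i^\top B=B-H_s$, so
$$\Delta=\sum_{i\in\mathcal G_s}l_i(W^\circ f_i)^\top+\sum_{i\in\mathcal G_s}l_i\zeta_i^\top,\qquad\sum_{i\in\mathcal G_s}l_il_i^\top\preceq A_s^{-1}\preceq2S\,\mathbf I_m .$$
The first sum in $\Delta$ is deterministic, with squared Frobenius norm at most $2S\ell b^2\kappa_d(t)/t$. The second is centered. Its contribution to the first expectation is $\sum_i\|U^\top l_i\|^2\,\mathbb E\|\zeta_i\|^2\le2Seb^2\kappa_d(t)$. Its contribution to the second is at most $\sum_i\|\Phi^\top l_i\|^2\,\mathbb E\|\zeta_i\|^2\le2Sb^2\kappa_d(t)$. ∎

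**Proof of Theorem 1.** Suppose first that $r$ is on the grid, and write $\mathcal D=\mathcal D_r(\ell)$. Let $U\in\mathbb R^{m\times r}$ contain $r$ leading left singular vectors of $B$. Put $\bar B=UU^\top B$ and $a^2=\|B-\bar B\|_F^2$. By (3), $a^2/n$ is the infimum in the theorem. Put $P_s=P_{V_s}$ and write
$$\hat B_s=(B-H_s)P_s+\Delta_s .$$

*Step 1: the error at each stage.* Let $w_s=\ell/t_s=\max(r,rm/d_s)$, and note that $w_s\le m$. We claim that
$$w_s\kappa_{d_s}(t_s)\le3\mathcal D .$$
If $w_s=r$, the left side is at most $r\kappa_p(\ell/r)$. Otherwise it equals $m\frac r{d_s}\kappa_{d_s}\big(\frac\ell m\frac{d_s}r\big)$, which is at most $3m\kappa_r(\ell/m)$ by Part 4 of Proposition 1.

The space $V_s$ depends only on the groups before $\mathcal G_s$. We may therefore apply Lemma 5 conditionally, once with $U$ and once with $\mathbf I_m$. This gives
$$\mathbb E\|U^\top\Delta_s\|_F^2\le12Sb^2\mathcal D,\qquad\frac r{d_s}\,\mathbb E\|\Delta_s\|_F^2\le12Sb^2\mathcal D.\tag{9}$$

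*Step 2: the discarded half contains little signal.* Let $s<u$ and $P_s'=P_s-P_{s+1}$. Here $d_{s+1}=2^{u-s}r\ge2r$ and $d_s\le2d_{s+1}$. The norm $\|\hat B_sP'_s\|_{\rm op}$ is the singular value of $\hat B_s$ of index $d_{s+1}+1$, or zero if there is none. Since $\bar BP_s$ has rank at most $r$, the Eckart–Young theorem gives
$$(d_{s+1}-r)\,\|\hat B_sP_s'\|_{\rm op}^2\le\|\hat B_s-\bar BP_s\|_F^2 .$$
As $U$ has $r$ columns, it follows that
$$\|U^\top\hat B_sP_s'\|_F^2\le r\|\hat B_sP_s'\|_{\rm op}^2\le\frac{6r}{d_{s+1}}\big(a^2+4\|H\|_F^2+\|\Delta_s\|_F^2\big).$$
Moreover $\|\bar BP'_s\|_F=\|U^\top BP_s'\|_F$, and
$$U^\top BP_s'=U^\top\hat B_sP_s'+U^\top H_sP_s'-U^\top\Delta_sP_s' .$$
Together with (8) and (9), this yields
$$\mathbb E\|\bar BP_s'\|_F^2\lesssim\frac r{d_{s+1}}\big(a^2+\|H\|_F^2\big)+\mathbb E\|HP_s'\|_F^2+Sb^2\mathcal D .$$
The projectors $P_s'$ are mutually orthogonal, with sum $\mathbf I_p-P_u$. Also $\sum_{s<u}r/d_{s+1}\le1$. Summing over $s<u$ gives
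$$\mathbb E\|\bar B(\mathbf I_p-P_u)\|_F^2\lesssim a^2+\|H\|_F^2+S^2b^2\mathcal D .$$

*Step 3: the last stage.* We have $\hat B^{(r)}-B=-B(\mathbf I_p-P_u)-H_uP_u+\Delta_u$. Since $d_u\le2r$, (9) gives $\mathbb E\|\Delta_u\|_F^2\le24Sb^2\mathcal D$. Therefore
$$\mathbb E\|\hat B^{(r)}-B\|_F^2\lesssim a^2+\|H\|_F^2+S^2b^2\mathcal D.\tag{10}$$

*Step 4: aggregation.* Let $\mathcal P$ be the projector on the span of the candidates. It has rank at most $S$ and is independent of group $S$. Write $\hat B(S,\mathbb R^p,\ell)=B-H_S+\Delta$. Then
$$\|\tilde B-B\|_F^2=\|\mathcal PB-B\|_F^2+\|\mathcal P(\Delta-H_S)\|_F^2\le\|\hat B^{(r)}-B\|_F^2+2\|\mathcal P\Delta\|_F^2+8\|H\|_F^2 .$$
Apply the second bound of Lemma 5, conditionally, to an orthonormal basis of this span. We obtain $\mathbb E\|\mathcal P\Delta\|_F^2\le4S^2b^2\kappa_p(\ell)$, and $\kappa_p(\ell)\le r\kappa_p(\ell/r)\le\mathcal D$. Now use (3), (8) and (10). Since $S^2+S\log(2mS)\lesssim\log^2(3mp)$, the theorem holds on the grid.

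For a general $r$, take a grid point $r'\in[r,2r]$. The approximation error can only decrease. Parts 1 and 4 of Proposition 1 give $\kappa_{r'}(t)\le6\kappa_r(t)$, so $\mathcal D_{r'}(\ell)\le6\mathcal D_r(\ell)$. ∎

### A.3 Proof of Theorem 2

By scaling, we may assume that $\min(\sigma,C)=1$. Let $(e,d)$ be either $(m,r)$ or $(r,p)$, and put $t=\ell/(e\mu L^2)$. We show that the supremum of the risk is at least $\frac3{256}\,e\kappa_d(t)/n$. Averaging the two cases proves the theorem.

There is a matrix $U\in\mathbb R^{\ell\times e}$, with orthonormal columns in the range of $X$, whose rows have squared norm at most $4L\mu e/\ell$. In the first case, take $U=Q$. In the second, take $U=QP^\top$ with $P$ uniform among $r\times m$ matrices with orthonormal rows. By Lemma 3, the required bound fails with probability at most $\ell\sqrt2e^{-L}<1$.

Let $N\in\mathbb R^{d\times p}$ be admissible for a covariance $\Sigma$, with $\|N_j\|^2\le t$. After multiplying $N$ on the left by an orthogonal matrix, we may assume that $NDN^\top={\rm diag}(\lambda_1,\dots,\lambda_d)$. Take $\mathcal N(0,\Sigma)$ noise and the means
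$$F_\Theta=U\Theta N/\sqrt{32},\qquad\Theta\in\{-1,1\}^{e\times d}.$$
Each of them is of the form $XM^*$ with ${\rm rank}(M^*)\le r$.

For a uniform $\Theta$, each entry of $F_\Theta$ is a Rademacher sum of variance at most $1/(8L)$. By Hoeffding's inequality, $\mathbb P(\|F_\Theta\|_\infty>1)\le2\ell pe^{-4L}\le1/8$. Let $\mathcal T=\{\Theta:\|F_\Theta\|_\infty\le1\}$. For each coordinate $(a,b)$, at least $3/4$ of all sign matrices belong to $\mathcal T$ together with their flip in that coordinate.

The Kullback–Leibler divergence between the laws of the data under $\Theta$ and under this flip is
$$\frac12\cdot\frac4{32}\sum_iU_{ia}^2\,\big(NJ(\Sigma)N^\top\big)_{bb}\le\frac1{16}.$$
By Pinsker's inequality, their total variation distance is below $1/2$. Since $(x-1)^2+(x+1)^2\ge2$, every estimator of $\Theta_{ab}$ has squared error at least $1/2$ on average over the pair.

The matrices $Ue_ae_b^\top ND^{1/2}$ are orthogonal, with squared norms $\lambda_b$. Projecting $\check FD^{1/2}$ on them defines estimators $\check\Theta_{ab}$ such that
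$$n\|\check F-F_\Theta\|_{F,\Pi}^2\ge\frac1{32}\sum_{a,b}\lambda_b(\check\Theta_{ab}-\Theta_{ab})^2 .$$
The expectation of the right side, averaged over $\mathcal T$, is at least $\frac1{32}\cdot\frac34\cdot\frac12\,e\sum_b\lambda_b$. Finally $\sum_b\lambda_b=\sum_j\pi_j\|N_j\|^2$, and we take the supremum over $N$. ∎

### A.4 Proof of Theorem 3

Put $\alpha=\eta/(1+\delta)$ and $\Delta_{ij}(u)=\Pi_C(x_i^\top u)-F_{ij}$. The excess loss at entry $(i,j)$ is $g_{ij}=\Delta_{ij}^2-2\mathcal E_{ij}\Delta_{ij}$. Since $|2\eta\Delta_{ij}|\le1/\xi$, Assumption 3 gives
$$\mathbb E\big[e^{-\eta g_{ij}}\mid j\in\Omega_i\big]\le e^{-\eta(1-2\eta\sigma^2)\Delta_{ij}^2}\le1-\alpha\Delta_{ij}^2.\tag{11}$$
For the last step we used $e^{-x}\le1-(1-2\eta C^2)x$ on $[0,4\eta C^2]$, and $1-2\eta(\sigma^2+C^2)\ge1/(1+\delta)$.

**Lemma 6.** *Let $\psi_{ij}=\sum_{i'\le i}\big(\alpha\pi_{i'j}\Delta_{i'j}^2-\eta\mathbf 1\{j\in\Omega_{i'}\}g_{i'j}\big)$ and $\Xi_{ij}=\int e^{\psi_{ij}}d\gamma_\Lambda$. For every $\Lambda$, we have $\mathbb E\prod_j\Xi_{\ell j}^{1/K}\le1$.*

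*Proof.* Let $\chi_{ij}$ be the probability measure proportional to $\exp(\psi_{i-1,j}+\alpha\pi_{ij}\Delta_{ij}^2)\gamma_\Lambda$. It depends only on the first $i-1$ individuals. Put $v_{ij}=\int\Delta_{ij}^2\,d\chi_{ij}$ and $Y_{ij}=\int e^{-\eta g_{ij}}d\chi_{ij}$. By Jensen's inequality,
$$\frac{\Xi_{ij}}{\Xi_{i-1,j}}=\frac{Y_{ij}^{\mathbf 1\{j\in\Omega_i\}}}{\int e^{-\alpha\pi_{ij}\Delta_{ij}^2}d\chi_{ij}}\le e^{\alpha\pi_{ij}v_{ij}}\,Y_{ij}^{\mathbf 1\{j\in\Omega_i\}} .$$
Because $|\Omega_i|\le K$, the arithmetic–geometric mean inequality gives
$$\prod_{j\in\Omega_i}Y_{ij}^{1/K}\le1+\frac1K\sum_{j\in\Omega_i}(Y_{ij}-1).$$
The expectation of this sum involves one response at a time. By (11), the conditional expectation of the right side, given the first $i-1$ individuals, is at most
$$1-\frac\alpha K\sum_j\pi_{ij}v_{ij}\le\exp\Big(-\frac\alpha K\sum_j\pi_{ij}v_{ij}\Big).$$
Thus $\prod_j\Xi_{ij}^{1/K}$ is a supermartingale in $i$, starting from $1$. ∎

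**Proof of Theorem 3.** Consider laws $\rho$ that draw $\Lambda\sim\rho_0$ and then independent columns $M_j\sim\rho_j(\cdot\mid\Lambda)$. Put
$$\mathcal K^*(\rho)=K\,\mathcal K(\rho_0,\gamma_0)+\int\sum_j\mathcal K\big(\rho_j(\cdot\mid\Lambda),\gamma_\Lambda\big)\,d\rho_0,\qquad g(M)=\sum_i\sum_{j\in\Omega_i}g_{ij}(M_j).$$
Apply Lemma 1 to each column, and then to $\Lambda$. For every such $\rho$,
$$\int\big[\alpha n\|\Pi_C(XM)-F\|_{F,\Pi}^2-\eta g(M)\big]d\rho-\mathcal K^*(\rho)\le K\log\int\prod_j\Xi_{\ell j}^{1/K}\,d\gamma_0 .$$
By Jensen's inequality and Lemma 6, the right side has nonpositive expectation.

The same two applications of Lemma 1 show that $\hat\rho$ minimizes $\eta\int g\,d\rho+\mathcal K^*(\rho)$. Assumption 3 implies $\mathbb E[\mathcal E_{ij}\mid j\in\Omega_i]=0$, and clipping does not increase the distance to $F$. So $\mathbb Eg(M)\le n\|XM-F\|^2_{F,\Pi}$. Hence, for every deterministic $\rho$,
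$$\alpha n\,\mathbb E\int\|\Pi_C(XM)-F\|_{F,\Pi}^2\,d\hat\rho\le\eta n\int\|XM-F\|_{F,\Pi}^2\,d\rho+\mathcal K^*(\rho).\tag{12}$$

We now choose $\rho$. Let $U\in\mathbb R^{m\times r}$ have orthonormal columns whose span contains the range of $\bar M$, and put $P=UU^\top$. Let $\rho_0$ be inverse Wishart with $m+2$ degrees of freedom and scale $\Psi=\tau^2\mathbf I_m+\bar M\bar M^\top$. Under $\rho_0$, we have $\mathbb E\Lambda=\Psi$ and $\mathbb E\Lambda^{-1}=(m+2)\Psi^{-1}$. Take
$$\rho_j(\cdot\mid\Lambda)=\mathcal N(\bar M_j,\Lambda'),\qquad\Lambda'=(\Lambda^{-1}+\tau^{-2}P)^{-1}.$$

The matrix $\Lambda'$ is the conditional covariance of $y\sim\mathcal N(0,\Lambda)$ given $y'=U^\top y+\tau\zeta$, where $\zeta$ is an independent standard Gaussian vector. It is dominated by the error covariance of the predictor $Uy'$:
$$\Lambda'\preceq(\mathbf I_m-P)\Lambda(\mathbf I_m-P)+\tau^2P .$$
Thus $\int\Lambda'd\rho_0\preceq\tau^2\mathbf I_m$. Since $\sum_j\pi_{ij}\le K$ and $\eta\tau^2\|X\|_F^2=1$,
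$$\eta n\int\|XM-F\|_{F,\Pi}^2\,d\rho\le\eta n\|X\bar M-F\|_{F,\Pi}^2+K .$$

Put $\mathcal L=\log(3+\|\bar M\|_F^2/\tau^2)\ge1$. The formula for the divergence between Wishart laws gives
$$\mathcal K(\rho_0,\gamma_0)=\frac{m+2}2\big[{\rm Tr}(\tau^2\Psi^{-1})-m+\log\det(\Psi/\tau^2)\big]\le\frac{m+2}2\,r\mathcal L .$$
As $\Lambda'\preceq\Lambda$, the formula for Gaussian laws gives
$$\mathcal K\big(\rho_j(\cdot\mid\Lambda),\gamma_\Lambda\big)\le\tfrac12\bar M_j^\top\Lambda^{-1}\bar M_j+\tfrac12\log\det(\mathbf I_r+U^\top\Lambda U/\tau^2).$$
Sum over $j$ and integrate. Using ${\rm Tr}(\Psi^{-1}\bar M\bar M^\top)\le r$ and the concavity of $\log\det$, the result is at most $\frac12(m+2)r+\frac12pr\mathcal L$. Altogether,
$$K+\mathcal K^*(\rho)\le r\mathcal L\,\big(K(m+3)+p/2\big)\le r\mathcal L\,(4Km+p).$$
Insert these bounds in (12) and divide by $\alpha n$. ∎

### A.5 Proof of Proposition 2

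We always have $\kappa_r(t)\le tk$. All the lower bounds come from Parts 1 and 2 of Proposition 1.

**(a)** In (5), take $y$ to be the restriction to $\Omega$ of a fixed vector. Take expectations and optimize over that vector. This gives
$$D^{1/2}J(\Sigma)^{-1}D^{1/2}\preceq\frac kp\Sigma+\Big(1-\frac kp\Big){\rm diag}(\Sigma)\preceq\frac kp\Sigma+\mathbf I_p .$$
So $\kappa_r\le k+r$ by (1). The set $[p]$ gives $\kappa_r(t)\ge k\min(t,1)$. Since $h(T)\le\pi(T)$, any $r$ disjoint sets of size $\lfloor p/r\rfloor$ give $\kappa_r(t)\ge\min(tk/2,r)$.

**(b)** Here $\pi(T)\le kh(T)$, so $\kappa_r\le\min(rk,p)$ by Proposition 1. Put $d=\min(r,\lfloor p/k\rfloor)$. Take $d$ disjoint unions of $\lfloor p/(kd)\rfloor$ blocks, or $d$ disjoint arcs of length $\lfloor p/d\rfloor\ge k$. Each of these sets has $\pi(T)\ge k/(2d)$ and $\pi(T)/h(T)\ge k/2$. Hence $\kappa_r(t)\ge\min(tk,dk)/2$.

**(c)** Let $T_a$ be the nonempty dyadic levels. The patterns are nested, so $h(T_a)\le2^{-a}$ and $\mathbb P(T_a\subset\Omega)>2^{-a-1}$. The first inequality gives $\pi(T_a)/h(T_a)\ge p_a/2$, hence the lower bound.

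By the second, every set $\mathcal A$ of levels satisfies $\sum_{a\in\mathcal A}2^{-a}\le4\,\mathbb P(T_a\subset\Omega\text{ for some }a\in\mathcal A)$. Put $y_a=v^\top\Sigma^{[T_a]}v$, apply this to $\mathcal A=\{a:y_a>x\}$, and integrate in $x$:
$$\sum_a2^{-a}y_a\le4\,\mathbb E\max_{a:T_a\subset\Omega}y_a\le4\,v^\top J(\Sigma)v .$$
Therefore $D^{1/2}J(\Sigma)^{-1}D^{1/2}$ is dominated by a block diagonal matrix whose block $T_a$ has trace at most $4p_a$. The $r$ largest eigenvalues of that matrix come from at most $r$ blocks, and (1) gives the upper bound.

**(d)** Split $[p]$ into $g=p/k$ blocks of size $k$. Given a random $\theta\in[0,1]^g$, observe each response of block $a$ independently with probability $\theta_a$. Let $a,a'$ be independent and uniform in $[g]$. For the first law, let $\theta$ equal $e_a$ or $\mathbf 1/g$, each with probability $1/2$. For the second, let $\theta=(e_a+e_{a'})/2$. In both cases,
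$$\mathbb E\theta=\frac{\mathbf 1}g,\qquad\mathbb E\theta\theta^\top=\frac{\mathbf I_g}{2g}+\frac{\mathbf 1\mathbf 1^\top}{2g^2},$$
so the inclusion probabilities of single responses and of pairs agree. For the first law, $J(\Sigma)$ is at least half the information matrix of example (a), hence $\kappa_r\le2(k+r)$. For the second, each block has $\pi(T)=k/g$ and $h(T)\le2/g$, hence $\kappa_r\ge rk/2$. ∎

## References

1. P. Alquier, N. Marie and A. Rosier. Tight risk bound for high dimensional time series completion. *Electron. J. Stat.*, 2022.
2. T. W. Anderson. Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Ann. Math. Statist.*, 1951.
3. S. Athey, M. Bayati, N. Doudchenko, G. Imbens and K. Khosravi. Matrix completion methods for causal panel data models. *J. Amer. Statist. Assoc.*, 2021.
4. F. Bunea, Y. She and M. H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.*, 2011.
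5. O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
6. J. Y. Chen, G. Valiant and P. Valiant. Worst-case analysis for randomly collected data. *NeurIPS*, 2020.
7. A. S. Dalalyan. Exponential weights in multivariate regression and a low-rankness favoring prior. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.
8. D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
9. K. Fouda, A. Labbe and K. Oualkacha. Incomplete matrix regression. arXiv:2606.26325, 2026.
10. E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139, 2026.
11. A. J. Izenman. Reduced-rank regression for the multivariate linear model. *J. Multivariate Anal.*, 1975.
12. L. Kish. *Survey Sampling*. Wiley, 1965.
13. V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 2011.
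14. K. A. Lai, A. B. Rao and S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.
15. K.-Y. Liang and S. L. Zeger. Longitudinal data analysis using generalized linear models. *Biometrika*, 1986.
16. D. Liu and H. Weng. Sharp bounds for multiple models in matrix completion. arXiv:2411.13199, 2024.
17. C. Luo et al. Leveraging mixed and incomplete outcomes via reduced-rank modeling. *J. Multivariate Anal.*, 2018.
18. T. T. Mai and P. Alquier. Optimal quasi-Bayesian reduced rank regression with incomplete response. arXiv:2206.08619, 2022.
19. A. Pentina and C. H. Lampert. A PAC-Bayesian bound for lifelong learning. *ICML*, 2014.
20. T. E. Raghunathan and J. E. Grizzle. A split questionnaire survey design. *J. Amer. Statist. Assoc.*, 1995.
21. L. Ralaivola, M. Szafranski and G. Stempfel. Chromatic PAC-Bayes bounds for non-IID data. *J. Mach. Learn. Res.*, 2010.
22. J. N. K. Rao and A. J. Scott. The analysis of categorical data from complex sample surveys. *J. Amer. Statist. Assoc.*, 1981.
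23. J. Rothfuss, V. Fortuin, M. Josifoski and A. Krause. PACOH: Bayes-optimal meta-learning with PAC-guarantees. *ICML*, 2021.
24. M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
25. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
26. L. Yang, J. Fang, H. Duan, H. Li and B. Zeng. Fast low-rank Bayesian matrix completion with hierarchical Gaussian prior models. *IEEE Trans. Signal Process.*, 2018.
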